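\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,bm,natbib}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Id}{\mathrm{Id}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{conjecture}[theorem]{Conjecture}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title{Negative Dependence in Ladder Tournaments\\ Seeded by Strength}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The scores in a knockout tournament are negatively dependent when the players are equally strong, and this can fail when they are not. We prove negative dependence for a tournament in which strengths differ and opponents are determined by earlier results. In a ladder tournament, players on adjacent rungs meet according to a schedule, the stronger one wins with a fixed probability $p\in[1/2,1)$, and the winner takes the upper rung. Suppose that the ladder starts in order of strength. For every schedule fixed in advance and every $k$, we show that increasing functions of the ranks of the $k$ strongest players are negatively correlated with increasing functions of the other ranks. Hence the ranks are \emph{negatively supermodular dependent} (NSMD) and \emph{negatively orthant dependent} (NOD). These conclusions hold at all times for the multi-species asymmetric simple exclusion process with arbitrary bounded bond rates, started from the order favored by its drift. For $p>1/2$ and sufficiently many players, no other initial order gives NOD for all schedules. Negative association between arbitrary disjoint sets of players is left as a conjecture.

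\medskip
\noindent\textbf{MSC2020 subject classification}: Primary 60E15; Secondary 60K35, 62H05
\end{abstract}

\section{Introduction}

\subsection{Negative dependence}

Negative dependence allows a random vector to be bounded by a vector with the same marginals and independent coordinates. Several notions are in use, and they differ in the class of test functions that they control. We collect the ones needed here.

Write $[n]=\{1,\ldots,n\}$ and $\bm X_I=(X_i,\ i\in I)$. Monotonicity is coordinatewise and need not be strict. The relation $\bm X\le_{\rm st}\bm Y$ means that $\E f(\bm X)\le \E f(\bm Y)$ for all increasing $f$. Test functions are taken to be bounded, which is no restriction for vectors with finitely many values.

\begin{definition}
A vector $\bm X=(X_1,\ldots,X_n)$ is \emph{negatively associated} (NA; \citealp{JP83}) if
\begin{equation}\label{eq-na}
 \Cov\big(f(\bm X_I),g(\bm X_J)\big)\le 0
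\end{equation}
for all disjoint $I,J\subset[n]$ and all increasing $f,g$. We call $\bm X$ \emph{negatively associated across cuts} (NAC) if \eqref{eq-na} holds for all increasing $f,g$ whenever $I=[k]$ and $J=[n]\setminus[k]$ with $k\in[n-1]$.
\end{definition}

\begin{definition}
Let $\bm X^\perp$ have independent coordinates and the same marginals as $\bm X$. Then $\bm X$ is NSMD \citep{Hu00} if $\E\psi(\bm X)\le\E\psi(\bm X^\perp)$ for every supermodular $\psi$, that is, every $\psi$ satisfying $\psi(\bm x\vee\bm y)+\psi(\bm x\wedge\bm y)\ge\psi(\bm x)+\psi(\bm y)$. It is NOD if, for all $\bm x$,
\[
 \P(X_i\le x_i,\ i\in[n])\le\prod_{i=1}^n\P(X_i\le x_i),\qquad
 \P(X_i> x_i,\ i\in[n])\le\prod_{i=1}^n\P(X_i> x_i).
\]
\end{definition}

We also mention \emph{negative regression dependence} (NRD), \emph{negative left-tail dependence} (NLTD) and \emph{negative right-tail dependence} (NRTD); see \citet{DR98}. They require, for disjoint $I$ and $J$, that the law of $\bm X_I$ given $\bm X_J=\bm x_J$, given $\bm X_J\le\bm x_J$, and given $\bm X_J>\bm x_J$, respectively, be stochastically decreasing in $\bm x_J$. The notions are related as follows.
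\begin{itemize}
\item[(1)] NA $\Rightarrow$ NAC $\Rightarrow$ NSMD $\Rightarrow$ NOD. The middle implication comes from the argument of \citet{CV04} and \citet{Rus04}, which we recall in the proof of Theorem \ref{th-nsmd}. The last one holds because indicators of orthants are supermodular.
\item[(2)] NAC is preserved by deleting coordinates, and by applying to the coordinates maps that are all increasing or all decreasing.
\item[(3)] NA implies none of NRD, NLTD and NRTD \citep{SZH26}, and NRD implies none of NA, NLTD and NRTD \citep{SH26}.
\end{itemize}

\subsection{Ladder tournaments}\label{sub-model}

There are $n$ players, labeled from the strongest, $1$, to the weakest, $n$. They occupy the rungs $1,\ldots,n$ of a ladder, with rung $1$ at the top. A \emph{standing} is a permutation $\bm w=(w_1,\ldots,w_n)$, where $w_x$ is the player on rung $x$. In a \emph{match at $x$}, the players on rungs $x$ and $x+1$ meet. The stronger one wins with probability $p\in(0,1)$, independently of the past. The winner takes rung $x$ and the loser takes rung $x+1$. We put
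\[
 \bar p=1-p,\qquad q=\bar p/p .
\]
The initial standing is the \emph{seeding}. The ladder is \emph{seeded by strength} if the seeding is $(1,2,\ldots,n)$. We consider two ways of arranging the matches.

(1) \emph{A schedule fixed in advance.} A schedule is a finite sequence $(x_1,\theta_1),\ldots,(x_m,\theta_m)$ with $x_t\in[n-1]$ and $\theta_t\in[0,1]$. At stage $t$, the match at $x_t$ is played with probability $\theta_t$ and is canceled otherwise, independently of the past. If all $\theta_t$ equal $1$, we write the schedule as $(x_1,\ldots,x_m)$. We denote the final standing by $\bm W$, and the final rung, or \emph{rank}, of player $i$ by $R_i$. Thus $\bm R$ and $\bm W$ are inverse permutations.

(2) \emph{Poisson clocks.} Matches at $x$ occur at the times of a Poisson process of rate $c_x$, independently for different $x$. This is the multi-species asymmetric simple exclusion process (ASEP). With equal rates it is the biased card shuffling of \citet{BBHM05}. If all rates are positive, its stationary law is the distribution of \citet{Mal57}, which gives a standing with $j$ inversions a probability proportional to $q^j$.

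\subsection{Motivation}

The scores in a round-robin tournament are NOD \citep{MM22} and even NA \citep{MR23}, whatever the strengths are. In that format the pairs of opponents do not depend on the results. In a knockout tournament they do. For equally strong players, \citet{MR23} obtained NA under a random draw, and \citet{SZH26} obtained NRD, NLTD and NRTD under a random draw, as well as NA and NRTD under a fixed draw. Both papers give counterexamples with unequal strengths. The obstacle is that an upset can help two players at once: the weak player who wins, and the player who meets that winner next.

This raises the question whether negative dependence can survive when strengths differ and pairings depend on results. The ladder is a natural place to ask it, because the same obstacle is known for particle systems. \citet{BBL09} proved that symmetric exclusion started from a deterministic configuration is NA at all times, while asymmetric exclusion can create positive correlations. For related asymmetric models, the closest result known to us is the negative association of Busemann functions in exponential last-passage percolation \citep{BS26}, which concerns a stationary object. We know of no earlier result of the present kind for the multi-species process with $p\ne1/2$ away from equilibrium.

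We answer the question for ladders seeded by strength, with $p\ge1/2$ and any schedule as in (1). The vectors $\bm R$ and $\bm W$ are NAC (Theorem \ref{th-main}), and hence NSMD and NOD (Theorem \ref{th-nsmd}). This extends to Poisson clocks (Corollary \ref{co-asep}) and gives a concentration bound that is uniform over schedules (Corollary \ref{co-conc}). Moreover, conditioning on the occupants of the top rungs, whoever they are, makes the ranks of all the other players jointly worse (Theorem \ref{th-top}). For $p>1/2$ and large $n$, seeding by strength is the only seeding that gives NOD for every schedule (Theorem \ref{th-iff}). NRD, NLTD and NRTD can fail (Example \ref{ex-nrd}). We do not prove NA for arbitrary disjoint sets of players (Conjecture \ref{conj}).

As in \citet{SZH26}, we use induction and split a covariance by conditioning on part of the tournament. However, only matches between the two groups of players are conditioned on. A match within a group is postponed to the end of the tournament, where it is absorbed into a test function. Postponement is possible by the color-position symmetry of \citet{AHR09}, \citet{AAV11} and \citet{BB21}. The main new step is Lemma \ref{le-core}, which shows that moving a player down from the top rung, in exchange for the weakest player, harms all players other than the weakest. Its proof uses the Hecke algebra relations familiar from \citet{DR00}.

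Section \ref{sec-any} treats arbitrary seedings and contains the counterexamples for them. Section \ref{sec-str} treats seeding by strength.

\section{Ladder tournaments with an arbitrary seeding}\label{sec-any}

\subsection{Two symmetries}

The two lemmas of this subsection hold for every $p\in(0,1)$. They are well known for the multi-species ASEP, and we include proofs in the form that we need.

Signed measures on standings are row vectors, and $\delta_{\bm w}$ is the unit mass at $\bm w$. Kernels act on the right, so a product of kernels is applied from left to right. Let $E_x$ be the kernel of a match at $x$. With seeding $\bm w$, the law of $\bm W$ is $\delta_{\bm w}M$, where
\begin{equation}\label{eq-M}
 M=\prod_{t=1}^m\big((1-\theta_t)\Id+\theta_tE_{x_t}\big).
\end{equation}

\begin{lemma}\label{le-merge}
Let $B$ be a set of consecutive labels. Define the merged version of a standing by replacing all labels in $B$ with a single symbol. Let $H$ record which matches are played, together with the merged standings at all stages.
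\begin{itemize}
\item[\rm(1)] The law of $H$ depends on the seeding only through its merged version.
\item[\rm(2)] Given $H$, the list of the players of $B$, read from top to bottom, evolves as a ladder tournament with $|B|$ players and the same $p$. Its schedule is determined by $H$.
\end{itemize}
\end{lemma}

\begin{proof}
At each stage use three independent coins. The first decides whether the match is played. The second decides whether the stronger player wins if both players are in $B$, and the third does so in all other cases. A player outside $B$ compares in the same way with every member of $B$. Hence $H$ is a function of the merged seeding and of the first and third coins, which proves (1). The relative order of the players of $B$ changes only when two of them meet. The times of these matches and their places in the list are determined by $H$. Their results are decided by the second coins, which are independent of $H$. This proves (2).
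\end{proof}

For $j\in[n-1]$, let $L_j$ be the kernel that redistributes the two rungs held by players $j$ and $j+1$, giving the upper one to $j$ with probability $p$. These rungs need not be adjacent. Note that $L_j$ acts on the vector of ranks exactly as $E_j$ acts on the standing.

\begin{lemma}\label{le-comm}
We have $E_xL_j=L_jE_x$ for all $x,j\in[n-1]$. Consequently, for the seeding $(1,\ldots,n)$, the law of $\bm R$ under a schedule equals the law of $\bm W$ under the reversed schedule.
\end{lemma}

\begin{proof}
If $\{w_x,w_{x+1}\}=\{j,j+1\}$, then $\delta_{\bm w}E_x=\delta_{\bm w}L_j$, and this measure is fixed by both kernels. Otherwise, a match at $x$ does not change the relative order of $j$ and $j+1$. Both products then have the same description: merge the labels $j$ and $j+1$, play the match at $x$, and independently give $j$ the upper of the two merged rungs with probability $p$.

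For $\bm w=(1,\ldots,n)$ we have $\delta_{\bm w}E_x=\delta_{\bm w}L_x$. We may therefore replace $E_{x_1}$ by $L_{x_1}$ in the first factor of $\delta_{\bm w}M$ and move that factor to the right of all the remaining $E$'s. Repeating this replaces every $E$ by $L$ and reverses the order of the factors.
\end{proof}

\subsection{Counterexamples}

In both examples, $1/2<p<1$. The first one shows the effect of an upset that was described in the introduction.

\begin{example}\label{ex-nonmon}
Suppose that the seeding is neither increasing nor decreasing. Then some rungs $x,x+1,x+2$ hold three players $a<b<c$, with $b$ on rung $x$ or on rung $x+2$.

If $b$ is on rung $x$, use the schedule $(x+1,x)$. The event $\{R_c\le x+1\}$ says that $c$ beats $a$, and so
\[
 \P(R_b\le x\mid R_c\le x+1)=p>\bar p=\P(R_b\le x\mid R_c> x+1).
\]
If $b$ is on rung $x+2$, use the schedule $(x,x+1)$. Now $\{R_a>x\}$ says that $c$ beats $a$, and
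\[
 \P(R_b>x+1\mid R_a>x)=p>\bar p=\P(R_b>x+1\mid R_a\le x).
\]
In either case $\bm R$ is not NOD. \qed
\end{example}

The decreasing seeding requires a longer schedule.

\begin{example}\label{ex-rev}
Let the seeding be $(n,\ldots,1)$. We show that, for all sufficiently large $n$, there is a schedule under which $\bm R$ is not NOD. Rename player $i$ as $n+1-i$. The seeding becomes $(1,\ldots,n)$, and the smaller label now wins with probability $\bar p$. By Lemma \ref{le-comm}, it suffices to find a schedule under which $\bm W$ is not NOD.

We use only the top $2\ell$ rungs, split into an upper and a lower block of $\ell$ rungs each. Mark the players $1,\ldots,\ell$. Within a block, let $N$ be the number of pairs consisting of a marked player above an unmarked one. Fix the number $s$ of marked players in the block. Every match inside the block preserves the law on patterns of marks that is proportional to $q^N$. A sweep through all these matches is an irreducible and aperiodic chain on the patterns. Repeated sweeps therefore approach this law, and we call the limit \emph{equilibrating} the block. A violation of NOD in the limit gives a violation after finitely many sweeps, so we may use this operation.

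Patterns with $N=j$ correspond injectively to partitions of the integer $j$, and the normalizing constant is at least $1$. Writing $\pi(j)$ for the number of these partitions, we have in equilibrium
\[
 \P(N\ge d)\le\varepsilon_d:=\sum_{j\ge d}\pi(j)q^j .
\]
Here $\varepsilon_d\to0$ because $\sum_j\pi(j)q^j=\prod_{i\ge1}(1-q^i)^{-1}<\infty$. On $\{N<d\}$, the $h$th rung from the bottom of the block is marked if $h\le s-d$ and unmarked if $h\ge s+d$.

Now repeat the following $m$ times: equilibrate both blocks, then play the match at $\ell$. Finally, equilibrate the lower block, and let $K$ be its number of marked players. For fixed $m$ and $\ell\to\infty$, with probability tending to $1$, each of the $m$ matches at $\ell$ starts with a marked player above an unmarked one. Hence $K$ converges in law to the binomial distribution with parameters $m$ and $p$.

Put $h=\lfloor mp\rfloor$. Outside the event $\{N\ge d\}\cup\{|K-h|\le d\}$, the $h$th and $(h+1)$th rungs from the bottom of the lower block are both marked if $K>h$, and both unmarked otherwise. Choose $d$ large, then $m$ large, and then $\ell$ large. By the central limit theorem, the exceptional event has probability close to $0$, and $\P(K>h)$ is close to $1/2$. So for two adjacent rungs $x$ and $x+1$, the indicators of $\{W_x\le\ell\}$ and $\{W_{x+1}\le\ell\}$ have covariance close to $1/4$. Thus NOD fails for every $n\ge2\ell$. \qed
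\end{example}

\section{Ladder tournaments seeded by strength}\label{sec-str}

\subsection{Negative association across cuts}

The model has a mirror symmetry. Replacing each rung $x$ by $n+1-x$ and each label $i$ by $n+1-i$ turns a ladder tournament into another one with the same $p$.

We first note that the regression and tail properties are not available, even with three players.

\begin{example}\label{ex-nrd}
Take the seeding $(1,2,3)$ and the schedule $(1,2)$. Then $\bm R$ equals $(1,2,3)$, $(1,3,2)$, $(2,1,3)$ and $(3,1,2)$ with probabilities $p^2$, $p\bar p$, $p\bar p$ and $\bar p^2$. Therefore
\[
 \P(R_3=3\mid R_2=1)=p,\qquad \P(R_3=3\mid R_2=2)=1,\qquad
 \P(R_3=3\mid R_2\le2)=\frac{p}{1-p\bar p}.
\]
So $\bm R$ is neither NRD nor NLTD. By mirror symmetry, it is not NRTD under the schedule $(2,1)$. \qed
\end{example}

Call a standing \emph{$k$-sorted} if the players $1,\ldots,k$ appear in increasing order from top to bottom, and so do the players $k+1,\ldots,n$. The two groups may be interleaved in any way. The standing $(1,\ldots,n)$ is $k$-sorted for every $k$.

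\begin{theorem}\label{th-main}
Let $1/2\le p<1$ and $k\in[n-1]$, and suppose that the seeding is $k$-sorted. Then, for every schedule and all increasing $f$ and $g$,
\begin{equation}\label{eq-main}
 \Cov\big(f(R_1,\ldots,R_k),\,g(R_{k+1},\ldots,R_n)\big)\le0 .
\end{equation}
In particular, if the ladder is seeded by strength, then $\bm R$ and $\bm W$ are NAC.
\end{theorem}

The proof needs three lemmas. Define
\[
 T_x=\frac{E_x-\bar p\,\Id}{p},\qquad S_x=\frac{E_x-p\,\Id}{\bar p},
\]
so that
\begin{equation}\label{eq-two}
 E_x=\bar p\,\Id+p\,T_x=p\,\Id+\bar p\,S_x .
\end{equation}
For $p\ge1/2$ we have $q\le1$, and $T_x$ is a Markov kernel. It exchanges the players on rungs $x$ and $x+1$ with probability $1$ if the weaker one is above, and with probability $q$ if the stronger one is above. The matrix $S_x$ may have negative entries.

\begin{lemma}\label{le-hecke}
We have $S_x=T_x^{-1}$, and $T_xT_y=T_yT_x$ if $|x-y|\ge2$. Moreover,
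\begin{equation}\label{eq-shift}
 (T_aT_{a+1}\cdots T_b)\,T_i=T_{i+1}\,(T_aT_{a+1}\cdots T_b),\qquad a\le i<b .
\end{equation}
\end{lemma}

\begin{proof}
The first claim follows from $E_x^2=E_x$. The second holds because the two operators act on disjoint pairs of rungs. Given these, \eqref{eq-shift} follows from the braid relation $T_iT_{i+1}T_i=T_{i+1}T_iT_{i+1}$. Since only the relative order of three players is involved, it suffices to show that $S_1S_2S_1=S_2S_1S_2$ when $n=3$.

If the stronger of the two players is above, then $S_x$ simply exchanges them. So both products send $\delta_{(1,2,3)}$ to $\delta_{(3,2,1)}$. Similarly, $(L_j-p\,\Id)/\bar p$ exchanges the players $j$ and $j+1$ if $j$ is above $j+1$. Every $\delta_{\bm w}$ is obtained from $\delta_{(1,2,3)}$ by a product of these operators, and they commute with $S_1$ and $S_2$ by Lemma \ref{le-comm}. Hence the two products agree on every $\delta_{\bm w}$.
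\end{proof}

For a standing $\bm v$ of the players $1,\ldots,n-1$, let $\bm v^{(x)}$ be the standing of $n$ players obtained by inserting the weakest player, $n$, on rung $x$. For a given schedule, write $\E_{\bm w}$ for expectation under the seeding $\bm w$.

\begin{lemma}\label{le-core}
Let $1/2\le p<1$ and $n\ge2$. For every standing $\bm v$ of $[n-1]$, every schedule and every increasing $f$,
\[
 \E_{\bm v^{(1)}}f(R_1,\ldots,R_{n-1})\ \ge\ \E_{\bm v^{(2)}}f(R_1,\ldots,R_{n-1}).
\]
\end{lemma}

\begin{proof}
Put $d_{\bm v}=\delta_{\bm v^{(1)}}-\delta_{\bm v^{(2)}}$. For $1\le x<y\le n$, define the Markov kernel
\[
 U_{x,y}=(T_2T_3\cdots T_{y-1})(T_1T_2\cdots T_{x-1}),
\]
where an empty product is $\Id$. Let $\mathcal C$ be the set of nonnegative linear combinations of the signed measures $d_{\bm v}U_{x,y}$, over all $\bm v$ and all $x<y$. It contains every $d_{\bm v}$, since $U_{1,2}=\Id$. We show that $\mathcal C$ is preserved by every $E_i$, and that $f(R_1,\ldots,R_{n-1})$ has a nonnegative integral against every member of $\mathcal C$. By \eqref{eq-M}, these two facts prove the lemma.

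\smallskip
\emph{Step 1: $d_{\bm v}U_{x,y}E_i\in\mathcal C$.} There are three cases.

(a) Suppose that $\{i,i+1\}$ and $\{x,y\}$ are disjoint. Lemma \ref{le-hecke} gives $U_{x,y}T_i=T_{i'}U_{x,y}$, where
\[
 i'=\begin{cases} i+2, & i+1<x,\\ i+1, & x<i<y-1,\\ i, & i>y.\end{cases}
\]
Hence $U_{x,y}E_i=E_{i'}U_{x,y}$. In each case $i'\ge3$. Since $\bm v^{(1)}$ and $\bm v^{(2)}$ agree on the rungs $3,\ldots,n$, the measure $d_{\bm v}E_{i'}$ is a convex combination of two measures of the form $d_{\bm v'}$.

(b) Suppose that the two sets have exactly one common element. Lemma \ref{le-hecke} gives
\[
\begin{array}{lll}
 U_{x,y}S_i=U_{x-1,y} &\text{if}& i=x-1,\\
 U_{x,y}T_i=U_{x+1,y} &\text{if}& i=x<y-1,\\
 U_{x,y}S_i=U_{x,y-1} &\text{if}& i=y-1>x,\\
 U_{x,y}T_i=U_{x,y+1} &\text{if}& i=y.
\end{array}
\]
By the corresponding expression for $E_i$ in \eqref{eq-two}, the kernel $U_{x,y}E_i$ is a convex combination of $U_{x,y}$ and one of these four kernels.

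(c) Suppose that $i=x=y-1$. Applying \eqref{eq-shift} $x-1$ times, we get
\[
 U_{x,x+1}T_x=(T_2\cdots T_x)(T_1\cdots T_x)=(T_1\cdots T_x)(T_1\cdots T_{x-1})=T_1U_{x,x+1}.
\]
Thus $d_{\bm v}U_{x,y}E_i=d_{\bm v}E_1U_{x,y}$. This is zero, because the result of a match at $1$ does not depend on the initial order of its two players.

\smallskip
\emph{Step 2: the integral of $f$ against $d_{\bm v}U_{x,y}$ is nonnegative.} Regard $\bm v$ as a standing on a ladder with $n-1$ rungs. Apply $T_1,\ldots,T_{x-1}$ to it in this order, and call the random result $\bm V$. Continue with $T_x,\ldots,T_{y-2}$, and call the result $\widetilde{\bm V}$. Recall that $T_i$ surely moves player $n$ down if that player is on rung $i$.

Starting from $\bm v^{(2)}$, the first factor of $U_{x,y}$ carries player $n$ to rung $y$, and the second factor acts above that rung. So $\delta_{\bm v^{(2)}}U_{x,y}$ is the law of $\bm V^{(y)}$. Starting from $\bm v^{(1)}$, the first factor acts on $\bm v$ as $T_1\cdots T_{y-2}$, and the second factor carries player $n$ to rung $x$. So $\delta_{\bm v^{(1)}}U_{x,y}$ is the law of $\widetilde{\bm V}^{(x)}$.

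Consider a player who has place $s$ in $\bm V$ and place $\tilde s$ in $\widetilde{\bm V}$. If $s<x$ or $s\ge y$, then $\tilde s=s$, and the player has the same rank in $\bm V^{(y)}$ and in $\widetilde{\bm V}^{(x)}$. Now let $x\le s<y$, so that $\tilde s\ge x$. A player who is moved up by $T_i$ lands in place $i$, which the later factors do not touch. Hence $\tilde s\ge s-1$. The player has rank $s$ in $\bm V^{(y)}$ and rank $\tilde s+1\ge s$ in $\widetilde{\bm V}^{(x)}$.

Thus the rank of each of the players $1,\ldots,n-1$ is at least as large in $\widetilde{\bm V}^{(x)}$ as in $\bm V^{(y)}$. This completes Step 2.
\end{proof}

The next lemma says that, in a $k$-sorted standing, an upset between the two groups harms the whole strong group and helps the whole weak group.

\begin{lemma}\label{le-mono}
Let $1/2\le p<1$. Let $\bm w$ be $k$-sorted with $w_x\le k<w_{x+1}$, and let $\bm w'$ be obtained by exchanging $w_x$ and $w_{x+1}$. For every schedule and all increasing $f$ and $g$,
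\[
 \E_{\bm w'}f(\bm R_{[k]})\ge\E_{\bm w}f(\bm R_{[k]}),\qquad
 \E_{\bm w'}g(\bm R_{[n]\setminus[k]})\le\E_{\bm w}g(\bm R_{[n]\setminus[k]}).
\]
\end{lemma}

\begin{proof}
The mirror symmetry turns the second inequality into the first one, with $n-k$ in place of $k$. So we prove the first.

By Lemma \ref{le-merge}(1), permuting the labels $k+1,\ldots,n$ in the seeding does not change the law of $\bm R_{[k]}$. We apply such a permutation to both $\bm w$ and $\bm w'$ to arrange that $w_{x+1}=k+1$. The players $1,\ldots,k$ still appear in increasing order. Put $j=w_x$ and $B=\{j,\ldots,k+1\}$. Then no player of $B$ starts above rung $x$.

When $B$ is merged, $\bm w$ and $\bm w'$ become equal. Hence the record $H$ of Lemma \ref{le-merge} has the same law under both seedings. Fix a value of $H$. It determines $R_1,\ldots,R_{j-1}$, the final set of rungs $y_1<\cdots<y_{|B|}$ held by $B$, and the schedule of a ladder tournament among the players of $B$. A player with rank $s$ in this smaller tournament has rank $y_s$ in the original one. So, given $H$, the variable $f(\bm R_{[k]})$ is an increasing function of the ranks of $j,\ldots,k$ in the smaller tournament.

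The weakest player of the smaller tournament is $k+1$. This player starts second under $\bm w$ and first under $\bm w'$, and the others start in the same relative order. Lemma \ref{le-core} gives the inequality conditionally on $H$, and it remains to average over $H$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th-main}]
We use induction on the length $m$ of the schedule, for all $k$-sorted seedings and all increasing $f,g$ at once. For $m=0$ the covariance is zero. Let $m\ge1$, let $\bm u$ be the seeding, and let $(x,\theta)$ be the first stage. Write $M'$ for the kernel of the remaining $m-1$ stages, and $\E'_{\bm w}$ and $\Cov'_{\bm w}$ for expectation and covariance under $\delta_{\bm w}M'$.

Suppose first that $u_x$ and $u_{x+1}$ belong to the same group. Since $\bm u$ is $k$-sorted, they are $j$ and $j+1$ for some $j\ne k$. Then $\delta_{\bm u}E_x=\delta_{\bm u}L_j$, and by Lemma \ref{le-comm} the final law is
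\[
 \delta_{\bm u}M'\big((1-\theta)\Id+\theta L_j\big).
\]
Assume that $j<k$; the case $j>k$ is the same with the roles of $f$ and $g$ exchanged. The last factor changes only $R_j$ and $R_{j+1}$, on which $g$ does not depend. The covariance in \eqref{eq-main} therefore equals $\Cov'_{\bm u}(\tilde f,g)$, where
\begin{align*}
 \tilde f(\bm r)=(1-\theta)f(\bm r)
 &+\theta p\,f(\ldots,r_j\wedge r_{j+1},\,r_j\vee r_{j+1},\ldots)\\
 &+\theta\bar p\,f(\ldots,r_j\vee r_{j+1},\,r_j\wedge r_{j+1},\ldots).
\end{align*}
This function is increasing, so the induction hypothesis applies.

Suppose next that the two players belong to different groups. After the first stage the law is $(1-\lambda)\delta_{\bm w}+\lambda\delta_{\bm w'}$ for some $\lambda\in[0,1]$, with $\bm w$ and $\bm w'$ as in Lemma \ref{le-mono}. Both standings are $k$-sorted. The covariance in \eqref{eq-main} equals
\[
 (1-\lambda)\Cov'_{\bm w}(f,g)+\lambda\Cov'_{\bm w'}(f,g)
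 +\lambda(1-\lambda)\big(\E'_{\bm w'}f-\E'_{\bm w}f\big)\big(\E'_{\bm w'}g-\E'_{\bm w}g\big).
\]
The first two terms are nonpositive by the induction hypothesis, and the third is nonpositive by Lemma \ref{le-mono}. This proves \eqref{eq-main}.

If the ladder is seeded by strength, then \eqref{eq-main} holds for every $k$, so $\bm R$ is NAC. By Lemma \ref{le-comm}, so is $\bm W$.
\end{proof}

\subsection{Comparison with independent ranks}

Although NAC refers to the order of the coordinates, the next conclusions do not.

\begin{theorem}\label{th-nsmd}
Let $1/2\le p<1$, and let the ladder be seeded by strength. For every schedule, $\bm R$ and $\bm W$ are NSMD and NOD. In particular, for all increasing $h_1,\ldots,h_n$ and every convex $\varphi$,
\begin{equation}\label{eq-cx}
 \E\,\varphi\Big(\sum_{i=1}^nh_i(R_i)\Big)\le\E\,\varphi\Big(\sum_{i=1}^nh_i(R_i^\perp)\Big).
\end{equation}
\end{theorem}

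\begin{proof}
Let $\bm X$ be an NAC vector with coordinates in $[n]$, and write $\bm X=(X_1,\bm X')$. For a supermodular $\psi$,
\[
 \psi(\bm X)=\psi(1,\bm X')+\sum_{s=1}^{n-1}1_{\{X_1>s\}}\big[\psi(s+1,\bm X')-\psi(s,\bm X')\big].
\]
Each bracket is increasing in $\bm X'$. By NAC, the expectation does not decrease when $X_1$ is replaced by a copy $X_1^\perp$ independent of $\bm X'$. The function $\bm x'\mapsto\E\psi(X_1^\perp,\bm x')$ is supermodular and $\bm X'$ is NAC, so induction on the dimension shows that $\bm X$ is NSMD. Now apply Theorem \ref{th-main}. Finally, \eqref{eq-cx} holds because $\bm r\mapsto\varphi(\sum_ih_i(r_i))$ is supermodular.
\end{proof}

Together with Section \ref{sec-any}, this characterizes seeding by strength.

\begin{theorem}\label{th-iff}
For every $p\in(1/2,1)$ there is an $n_0$ such that, for $n\ge n_0$, the following properties of a seeding are equivalent:
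\begin{itemize}
\item[\rm(1)] it is the seeding by strength;
\item[\rm(2)] $\bm R$ is NAC for every schedule;
\item[\rm(3)] $\bm R$ is NSMD for every schedule;
\item[\rm(4)] $\bm R$ is NOD for every schedule.
\end{itemize}
\end{theorem}

\begin{proof}
Theorem \ref{th-main} gives (1)$\Rightarrow$(2), and we have seen that (2)$\Rightarrow$(3)$\Rightarrow$(4). Examples \ref{ex-nonmon} and \ref{ex-rev} give (4)$\Rightarrow$(1).
\end{proof}

We turn to Poisson clocks, where the rungs and the labels may also range over $\Z$.

\begin{corollary}\label{co-asep}
Let $1/2\le p<1$. Let $(W_t(x))$ be the multi-species ASEP on a finite interval or on $\Z$, with bounded rates $c_x\ge0$ and $W_0(x)=x$. Let $R_t(i)$ be the position of label $i$. For all $t\ge0$, all $k$ and every finite interval $\Lambda$ of sites, the vectors
\[
 (W_t(x),\ x\in\Lambda),\qquad (R_t(i),\ i\in\Lambda),\qquad (1_{\{W_t(x)\le k\}},\ x\in\Lambda)
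\]
are NAC, NSMD and NOD.
\end{corollary}

\begin{proof}
On a finite interval, the transition kernel is
\[
 \exp\Big(t\sum_xc_x(E_x-\Id)\Big)=\lim_{N\to\infty}\Big(\prod_x\Big(\Id+\frac{tc_x}{N}(E_x-\Id)\Big)\Big)^N .
\]
For large $N$, the product on the right has the form \eqref{eq-M}. The inequalities of Theorems \ref{th-main} and \ref{th-nsmd} pass to the limit.

On $\Z$, almost surely there are bonds on both sides of $\Lambda$ whose clocks have not rung by time $t$. So the first two vectors agree, for all large $N$, with those of the process on $[-N,N]$ driven by the same clocks and coins. The inequalities again pass to the limit. The third vector is obtained from the first by applying a decreasing map to each coordinate, which preserves all three properties.
\end{proof}

The third vector consists of the occupation variables of the ordinary ASEP started from $\cdots111000\cdots$. Particles cross the bond $(x,x+1)$ to the left at rate $pc_x$ and to the right at rate $\bar pc_x$. The opposite drift is not covered by the corollary.

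As an application, consider Spearman's footrule $D=\sum_i|R_i-i|$, which measures the error of the final ranking.

\begin{corollary}\label{co-conc}
Let $1/2<p<1$ and $\beta=\log(p/\bar p)$, and let the ladder be seeded by strength. For every schedule and every $u>0$,
\[
 \P\Big(|D-\E D|\ge\frac{2u}{\beta}\Big)\le2\exp\Big(-\frac{u^2}{4n+2u}\Big).
\]
\end{corollary}

\begin{proof}
We have $D=2\sum_iY_i$ with $Y_i=(R_i-i)^+$. Also $Y_i\le C_i$, where $C_i$ is the number of weaker players who finish above player $i$. Apply Lemma \ref{le-merge} with $B=\{i,\ldots,n\}$. Given $H$, the variable $1+C_i$ is the rank of the strongest player in a ladder on which that player starts at the top.

The law $\rho$ of such a rank satisfies $\rho(s+1)\le q\rho(s)$ for all $s$. Indeed, this holds initially. If it holds before a match at $x$, then the match moves mass from $x$ to $x+1$ until their ratio is $q$, and this preserves the other inequalities. It follows that $\P(C_i\ge d)\le q^d$ for all integers $d\ge0$. Hence $\beta Y_i$ is stochastically smaller than a standard exponential variable.

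For $|s|<1$, the function $y\mapsto e^{sy}-1-sy$ is increasing on $[0,\infty)$. Therefore
\[
 \log\E e^{s\beta(Y_i-\E Y_i)}\le\E\big[e^{s\beta Y_i}-1-s\beta Y_i\big]\le\frac{s^2}{1-|s|}.
\]
By \eqref{eq-cx}, $\log\E e^{s\beta(D-\E D)/2}\le ns^2/(1-|s|)$. Markov's inequality with $s=\pm u/(2n+u)$ completes the proof.
\end{proof}

\subsection{Conditioning on the top of the ladder}

Theorem \ref{th-main} holds for all $k$-sorted seedings. This gives information about sets of players that are not separated by a cut.

\begin{theorem}\label{th-top}
Let $1/2\le p<1$, let the ladder be seeded by strength, and fix a schedule. Let $I$ be any set of $k$ players, $1\le k<n$, and let $A$ be the event that they finish on the top $k$ rungs in a prescribed order. If $\P(A)>0$, then
\[
 \bm R_{[n]\setminus I}\le_{\rm st}\big[\bm R_{[n]\setminus I}\,\big|\,A\big],
\]
where the right side denotes the conditional law given $A$.
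\end{theorem}

\begin{proof}
In this proof we name the players by their starting rungs and vary their order of strength. As long as some $u\notin I$ immediately precedes some $v\in I$ in that order, exchange their strengths. No pair is exchanged twice, so at each exchange $u$ starts above $v$.

Consider one exchange. Let $j$ and $j+1$ be the strength labels of $u$ and $v$ before it. Let $\nu$ and $\nu'$ be the laws of the final standing, written in strength labels, before and after the exchange. The two seedings $\bm w$ and $\bm w'$ satisfy $p\delta_{\bm w}+\bar p\delta_{\bm w'}=\delta_{\bm w}L_j$. By Lemma \ref{le-comm}, $p\nu+\bar p\nu'=\nu L_j$. Let $\bm z^+$ and $\bm z^-$ be standings that differ by exchanging $j$ and $j+1$, with $j$ above $j+1$ in $\bm z^+$. Evaluating the last identity at these standings gives
\[
 \nu'(\bm z^+)=q^{-1}\nu(\bm z^-),\qquad \nu'(\bm z^+)+\nu'(\bm z^-)=\nu(\bm z^+)+\nu(\bm z^-).
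\]
In terms of names, the probability of each outcome in which $v$ finishes above $u$ is multiplied by $q^{-1}\ge1$. The extra mass is taken from the outcome with $u$ and $v$ interchanged.

This has two consequences. First, $\bm R_{[n]\setminus I}$ becomes stochastically larger, since the transfer raises $R_u$ and changes no other coordinate outside $I$. Second, the conditional law given $A$ does not change, since $v$ finishes above $u$ everywhere on $A$.

Let $\E^*$ denote expectation after all the exchanges. The players of $I$ are then the $k$ strongest, and the seeding is $k$-sorted. Write $A=\{R_i=a_i,\ i\in I\}$, where $(a_i)$ is a permutation of $[k]$. As ranks are distinct, $A=\{R_i\le a_i,\ i\in I\}$, so $1_A$ is a decreasing function of $\bm R_I$. For every increasing $g$, the two consequences and Theorem \ref{th-main} give
\[
 \E\big[g(\bm R_{[n]\setminus I})\,\big|\,A\big]=\E^*\big[g(\bm R_{[n]\setminus I})\,\big|\,A\big]
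 \ge\E^*g(\bm R_{[n]\setminus I})\ge\E g(\bm R_{[n]\setminus I}).\qedhere
\]
\end{proof}

For a ladder seeded by strength, we have now proved \eqref{eq-na} for all increasing functions when $I$ and $J$ are separated by a cut, and for particular functions $f$ when they are not. We have not been able to prove the general case.

\begin{conjecture}\label{conj}
If $1/2\le p<1$ and the ladder is seeded by strength, then $\bm R$ is NA for every schedule.
\end{conjecture}

\begin{remark}
A small example explains why matches within a group have to be postponed. Take $n=3$ and $k=2$, and consider the standing $(2,1,3)$, which is not $2$-sorted. If player $3$ upsets player $1$, then player $2$ has an easier next match at the top. So this upset helps a member of the strong group, and the conclusion of Lemma \ref{le-mono} fails. Conditioning on every result in turn would lead to such standings. Starting from a $k$-sorted standing, they can arise only through a match within a group. The proof of Theorem \ref{th-main} averages over the results of those matches, so it only ever compares $k$-sorted standings.
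\end{remark}

\begin{thebibliography}{99}

\bibitem[Amir et al.(2011)]{AAV11} Amir, G., Angel, O. and Valk\'o, B. (2011). The TASEP speed process. \emph{Annals of Probability}, \textbf{39}, 1205--1242.

\bibitem[Angel et al.(2009)]{AHR09} Angel, O., Holroyd, A.E. and Romik, D. (2009). The oriented swap process. \emph{Annals of Probability}, \textbf{37}, 1970--1998.

\bibitem[Bates and Shen(2026)]{BS26} Bates, E. and Shen, X. (2026). Negative association of Busemann functions in exponential last-passage percolation. arXiv:2608.07236.

\bibitem[Benjamini et al.(2005)]{BBHM05} Benjamini, I., Berger, N., Hoffman, C. and Mossel, E. (2005). Mixing times of the biased card shuffling and the asymmetric exclusion process. \emph{Transactions of the American Mathematical Society}, \textbf{357}, 3013--3029.

\bibitem[Borcea et al.(2009)]{BBL09} Borcea, J., Br\"and\'en, P. and Liggett, T.M. (2009). Negative dependence and the geometry of polynomials. \emph{Journal of the American Mathematical Society}, \textbf{22}, 521--567.

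\bibitem[Borodin and Bufetov(2021)]{BB21} Borodin, A. and Bufetov, A. (2021). Color-position symmetry in interacting particle systems. \emph{Annals of Probability}, \textbf{49}, 1607--1632.

\bibitem[Christofides and Vaggelatou(2004)]{CV04} Christofides, T.C. and Vaggelatou, E. (2004). A connection between supermodular ordering and positive/negative association. \emph{Journal of Multivariate Analysis}, \textbf{88}, 138--151.

\bibitem[Diaconis and Ram(2000)]{DR00} Diaconis, P. and Ram, A. (2000). Analysis of systematic scan Metropolis algorithms using Iwahori--Hecke algebra techniques. \emph{Michigan Mathematical Journal}, \textbf{48}, 157--190.

\bibitem[Dubhashi and Ranjan(1998)]{DR98} Dubhashi, D. and Ranjan, D. (1998). Balls and bins: A study in negative dependence. \emph{Random Structures and Algorithms}, \textbf{13}, 99--124.

\bibitem[Hu(2000)]{Hu00} Hu, T. (2000). Negatively superadditive dependence of random variables with applications. \emph{Chinese Journal of Applied Probability and Statistics}, \textbf{16}, 133--144.

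\bibitem[Joag-Dev and Proschan(1983)]{JP83} Joag-Dev, K. and Proschan, F. (1983). Negative association of random variables, with applications. \emph{Annals of Statistics}, \textbf{11}, 286--295.

\bibitem[Malinovsky and Moon(2022)]{MM22} Malinovsky, Y. and Moon, J.W. (2022). On negative dependence inequalities and maximal scores in round-robin tournaments. \emph{Statistics and Probability Letters}, \textbf{185}, 109432.

\bibitem[Malinovsky and Rinott(2023)]{MR23} Malinovsky, Y. and Rinott, Y. (2023). On tournaments and negative dependence. \emph{Journal of Applied Probability}, \textbf{60}, 945--954.

\bibitem[Mallows(1957)]{Mal57} Mallows, C.L. (1957). Non-null ranking models. I. \emph{Biometrika}, \textbf{44}, 114--130.

\bibitem[R\"uschendorf(2004)]{Rus04} R\"uschendorf, L. (2004). Comparison of multivariate risks and positive dependence. \emph{Journal of Applied Probability}, \textbf{41}, 391--406.

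\bibitem[Su and Hu(2026)]{SH26} Su, Y. and Hu, T. (2026). Full negative regression dependence: counterexamples for tail dependence and negative association. arXiv:2609.23313.

\bibitem[Su et al.(2026)]{SZH26} Su, Y., Zou, Z. and Hu, T. (2026). Negative dependence in knockout tournaments. \emph{Journal of Applied Probability}, \textbf{63}, 536--551. arXiv:2505.01971.

\end{thebibliography}

\end{document}
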